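# Sharp Curvature Thresholds for Semi-supervised Fréchet Regression on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of Qiu, Yu and Lin (2024) for semi-supervised Fréchet regression assume a bound $\kappa$ on the curvature of shortest paths in the feature manifold. We determine what this assumption can deliver when the manifold is closed, has dimension $q\ge2$, and lies in the unit ball of a Euclidean space of arbitrary dimension. Responses lie in a compact Hadamard space satisfying an entropy condition and have $\beta$-Hölder conditional densities, $\beta\le1$. Put $\kappa_2=\sqrt{4/3}$ and $\kappa_q=\sqrt{3/2}$ for $q\ge3$. If $\kappa<\kappa_q$, supervised kernel regression already attains the minimax rate $n^{-2\beta/(2\beta+q)}$ at every sample size. If $\kappa>\kappa_q$, the minimax risk is of constant order for every finite number of unlabeled points. Knowing the feature distribution then restores uniform consistency only for surfaces with $\kappa^2<3/2$, where the risk has order $\{1+n(3/2-\kappa^2)\}^{-\beta/(\beta+1)}$. The critical cases $\kappa=\kappa_q$ are not fully settled. The main step is a sharp geometric theorem: a complete $q$-manifold immersed in the unit ball with normal curvatures at most $\kappa<\kappa_q$ is embedded and simply connected, and its geodesic and Euclidean distances agree up to an absolute factor.

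## 1 Introduction

Regression with responses in a metric space arises in the analysis of distributions, covariance matrices and trees. Petersen and Müller (2019) formulated it as the estimation of a conditional Fréchet mean, and Schötz (2022) gave nonasymptotic risk bounds. Because such labels are expensive, Qiu et al. (2024) proposed to learn the geodesic distance of the feature manifold from unlabeled points and to use it for local averaging. Seo et al. (2026) developed a kernel ridge alternative.

The bound of Qiu et al. has order $n^{-2\beta/(2\beta+q)}$ once enough unlabeled points are available. Their only quantitative geometric assumption, labeled (A7), bounds the curvature of shortest paths, following Arias-Castro and Le Gouic (2019). They bound neither the volume of the manifold nor the distance between its sheets. They also argue that unlabeled points are needed at finite $n$, since the adaptation of supervised methods shown by Bickel and Li (2007) is asymptotic. This raises two questions. Can the bound be made uniform over the manifolds that satisfy the assumption? When it can, are unlabeled points needed?

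For Euclidean responses, the value of unlabeled data is known to depend on the model. Lafferty and Wasserman (2007) showed that a manifold assumption need not improve asymptotic rates. Singh et al. (2008) and Niyogi (2013) obtained gains when distinct parts of the support come close together. Moscovich et al. (2017) analyzed geodesic nearest neighbors, and Göpfert et al. (2019) compared several notions of improvement. These works do not determine which curvature bounds permit the difficult configurations.

That question belongs to the study of normal curvature in a ball, initiated by Gromov (2022). Petrunin (2024a) proved the optimality of Gromov's tori. Petrunin (2024b) showed that a closed manifold in the unit ball with normal curvatures below $\sqrt{4/3}$ is a topological sphere. Chodosh and Li (2026) found the optimal value $\sqrt{3/2}$ for $\mathbb S^{q-1}\times\mathbb S^1$. These results restrict topology. For regression we must also prevent two sheets of a manifold, possibly a sphere, from nearly touching.

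In this paper we answer both questions for closed manifolds, apart from one critical curvature in each dimension.

- Sheets can come arbitrarily close above $\kappa_q$ and cannot below it.
- Below this threshold, the supervised Nadaraya–Watson (NW) estimator is minimax optimal, with a constant free of the ambient dimension.
- For $q\ge3$, the volume becomes unbounded at the same threshold, so even a known feature distribution gives no uniform guarantee above it. For surfaces the two thresholds differ, and unlimited unlabeled data improve the minimax rate between them.

The main new ingredient is the geometric theorem for $q\ge3$. Its proof is a winding number argument, and its constants do not deteriorate as $\kappa$ approaches $\sqrt{3/2}$.

Section 2 describes the estimators, and Section 3 states the results. Section 4 constructs the extremal manifolds, and Section 5 discusses limitations. The proofs follow in the supplementary materials.

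**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $S(x,d,\delta)$ for the closed $d$-ball of radius $\delta$ about $x$, and $|\mathcal M|$ for volume. Positive constants $c,c'$, and those implicit in $\asymp$, may depend on $q$, $\beta$, the response space, the kernel and the constants in (C1)–(C4) below. They never depend on $n$, $m$, $p$, $\kappa$ or the manifold.

## 2 Semi-supervised Fréchet regression

Let $(\Omega,d_\Omega)$ be a compact metric space and let $(X,Y)\sim\nu$ take values in $\mathbb R^p\times\Omega$. The target is
$$
m_x=\operatorname*{argmin}_{\omega\in\Omega}M(x,\omega),\qquad M(x,\omega)=\mathbb E\{d_\Omega^2(Y,\omega)\mid X=x\}.
$$
We observe $n$ independent labeled pairs and $m$ further independent draws from the marginal $\nu_X$. The value $m=\infty$ means that $\nu_X$ is known. The support of $\nu_X$ is a manifold $\mathcal M$ with geodesic distance $d_{\mathcal M}$.

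Given a distance $\varrho$, a kernel $K$ and a bandwidth $h$, the NW estimator is a measurable choice of
$$
\hat m_x\in\operatorname*{argmin}_{\omega\in\Omega}\sum_{i=1}^nK\{\varrho(X_i,x)/h\}\,d_\Omega^2(Y_i,\omega).
\tag{1}
$$
The supervised version $\hat m^{nw}$ uses Euclidean distance, and the oracle version $\hat m^{or}$ uses $d_{\mathcal M}$. The version $\hat m^{snw}$ of Qiu et al. uses the shortest-path distance $d_G$ in a graph on $x$ and all observed features. Two vertices are joined, with their Euclidean distance as edge length, when that distance is at most $r$.

We measure accuracy by
$$
\mathcal E(\hat m,\nu)=\int\mathbb E\{d_\Omega^2(\hat m_x,m_x)\}\,\nu_X(\mathrm dx).
$$

## 3 Nonasymptotic analysis

We use the following assumptions, in which $\gamma_2$ is Talagrand's functional.

- **(C1) Variance inequality.** $d_\Omega^2(\omega,m_x)\le C_{Vlo}\{M(x,\omega)-M(x,m_x)\}$ for all $x\in\mathcal M$ and $\omega\in\Omega$, where $C_{Vlo}\ge1$.
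- **(C2) Entropy.** $\gamma_2(\mathcal B,d_\Omega)\le C_{Ent}\operatorname{diam}(\mathcal B)$ for all $\mathcal B\subset\Omega$.
- **(C3) Kernel.** $K$ is nonincreasing, positive on $[0,1)$ and zero on $(1,\infty)$.
- **(C4) Smooth density.** The conditional laws have densities $\rho(y\mid x)$ with respect to a probability measure $\mu$, and
$$|\rho(y\mid x)-\rho(y\mid x')|\le L(y)\,d_{\mathcal M}^\beta(x,x'),\qquad \int L^2\,\mathrm d\mu\le C_{SmD}^2,$$
where $\beta\in(0,1]$ and $C_{SmD}>0$.
- **(C5) Manifold.** $\mathcal M$ is a smooth, compact, connected $q$-dimensional submanifold without boundary of the closed unit ball of $\mathbb R^p$. Its shortest paths have curvature at most $\kappa$ as curves in $\mathbb R^p$.

Assumptions (C1)–(C4) are (A1), (A2), (A4) and (A5) of Qiu et al. for a bounded response space, where their moment conditions hold automatically. Assumption (C5) is their (A7) for closed manifolds, with the scale fixed by the unit ball. In a ball of radius $R$, the relevant parameter is $\kappa R$.

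The curvature condition says that the *normal curvatures* $\|\mathrm{II}(v,v)\|$, $\|v\|=1$, are at most $\kappa$, where $\mathrm{II}$ is the second fundamental form. The unit sphere satisfies it for every $\kappa\ge1$.

Fix $\Omega$, $\beta$ and the constants in (C1)–(C4). Define
$$
\mathcal R_{n,m}(q,\kappa)=\sup_{p>q}\ \inf_{\hat m}\ \sup_\nu\ \mathcal E(\hat m,\nu),
$$
where $\nu$ ranges over the laws satisfying the assumptions and estimators may be randomized. This quantity is nonincreasing in $m\in\{0,1,\dots,\infty\}$. Recall that
$$
\kappa_2=\sqrt{4/3},\qquad \kappa_q=\sqrt{3/2}\quad(q\ge3).
$$

**Theorem 3.1 (Minimax risk).** *Let $\Omega$ be a compact Hadamard space with at least two points, and assume (C1)–(C5). Let $q\ge2$, $\kappa\ge1$ and $n\ge1$.*

*(i) If $\kappa<\kappa_q$, then for every $0\le m\le\infty$,*
$$\mathcal R_{n,m}(q,\kappa)\asymp n^{-2\beta/(2\beta+q)}.$$
*The supervised estimator $\hat m^{nw}$ with $h=n^{-1/(2\beta+q)}$ attains this order.*

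*(ii) If $\kappa>\kappa_q$, then $\mathcal R_{n,m}(q,\kappa)\asymp1$ for every finite $m$. For $q\ge3$, this also holds for $m=\infty$.*

*(iii) For $q=2$ and every $\kappa\ge1$,*
$$\mathcal R_{n,\infty}(2,\kappa)\asymp\{1+n(3/2-\kappa^2)_+\}^{-\beta/(\beta+1)}.$$
*The estimator $\hat m^{or}$ with $h=\{1+n(3/2-\kappa^2)_+\}^{-1/(2\beta+2)}$ attains this order. With the same $h$, the upper bound also holds for $\limsup_{m\to\infty}\mathcal E(\hat m^{snw},\nu)$, for each $\nu$ and every $r$ below a positive value depending on $\mathcal M$.*

The orders of the minimax risk are therefore as follows.

| | $1\le\kappa^2<4/3$ | $4/3<\kappa^2<3/2$ | $\kappa^2>3/2$ |
|---|---|---|---|
| $q=2$, $m<\infty$ | $n^{-\beta/(\beta+1)}$ | $1$ | $1$ |
| $q=2$, $m=\infty$ | $n^{-\beta/(\beta+1)}$ | $\{1+n(3/2-\kappa^2)\}^{-\beta/(\beta+1)}$ | $1$ |
| $q\ge3$, any $m$ | $n^{-2\beta/(2\beta+q)}$ | $n^{-2\beta/(2\beta+q)}$ | $1$ |

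This shows how far the two theorems of Qiu et al. can be improved for closed manifolds.

- The leading constant in their semi-supervised bound (their Theorem 3.2) can be made independent of $\mathcal M$ when $\kappa^2<3/2$. No estimator admits such a constant when $\kappa^2>3/2$.
- In their supervised NW bound (their Theorem 3.4), $p$ can be replaced by $q$ at every sample size when $\kappa<\kappa_q$, even under geodesic smoothness.
- For surfaces with $4/3<\kappa^2<3/2$, their method has, as $m\to\infty$, a guarantee that no supervised method has. The required $m$, however, cannot be bounded in terms of $n$ and the constants in the assumptions.

**Remark 3.2.** The upper bounds hold for every compact $\Omega$ under (C1)–(C5). The lower bounds use only uniform feature distributions and two-valued responses, so they apply to ordinary regression with $\Omega=[0,1]$. Part (ii) already holds with $p=11$ for $q=2$, and with $p=2q+4$ for $q\ge3$. For $\kappa^2<3/2$, the lower bound in (iii) uses $p$ of order $(3/2-\kappa^2)^{-1/2}$.

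Part (i) rests on the following theorem, which assumes neither compactness nor injectivity.

**Theorem 3.3 (Comparison of distances).** *Let $\mathcal N$ be a complete connected Riemannian manifold without boundary, with dimension $q\ge2$ and distance $d$. Let $F$ be a smooth isometric immersion of $\mathcal N$ into the closed unit ball of $\mathbb R^p$, with normal curvatures at most $\kappa<\kappa_q$. Then for all $x,y\in\mathcal N$,*
$$
d(x,y)\le\frac{5\pi}{2\kappa}\qquad\text{and}\qquad d(x,y)\le90\,\|F(x)-F(y)\|.
$$
*Moreover, $\mathcal N$ is compact and simply connected, and $F$ is an embedding.*

We have not optimized the factor $90$. The threshold is optimal in every dimension, since Section 4 gives non-injective immersions with curvature exactly $\kappa_q$. One consequence is that every closed manifold of dimension at least three with nontrivial fundamental group needs normal curvature at least $\sqrt{3/2}$ in the unit ball.

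## 4 Examples

### 4.1 Surfaces of large area

We use the classical minimal spheres of Borůvka; see Calabi (1967). A normalized basis of spherical harmonics of degree $j\ge1$ gives a map $\Psi_j:\mathbb S^2\to\mathbb S^{2j}$ with
$$\langle\Psi_j(u),\Psi_j(u')\rangle=P_j(\langle u,u'\rangle),$$
where $P_j$ is the Legendre polynomial. Put $\lambda=j(j+1)$, so that $P_j'(1)=\lambda/2$ and $P_j''(1)=\lambda(\lambda-2)/8$.

Differentiating $P_j(\cos t)$ at zero shows that, along a unit-speed great circle,
$$
\|\Psi_j'\|^2=\frac\lambda2,\qquad\|\Psi_j''\|^2=P_j'(1)+3P_j''(1)=\frac{3\lambda^2}8-\frac\lambda4.
$$
The induced metric is thus $\lambda/2$ times the round metric, and great circles are geodesics. Hence
$$
\text{squared normal curvature}=\frac32-\frac1\lambda,\qquad\text{area}=2\pi\lambda.
\tag{2}
$$
For odd $j$, we have $P_j<1$ on $[-1,1)$, so $\Psi_j$ is an embedding.

### 4.2 Surfaces with two close sheets

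The Veronese map $\Psi_2$ has curvature $\sqrt{4/3}$ and identifies exactly the antipodal pairs. For a smooth even function $\phi:\mathbb S^2\to\mathbb R$ and $\tau\in(0,1)$, put
$$
F_\phi(u)=\big(\sqrt{1-\tau^2}\,\Psi_2(u),\ \tau e^{i\phi(u)}u\big)\in\mathbb R^5\times\mathbb C^3.
\tag{3}
$$
This is an embedding into the unit sphere of $\mathbb R^{11}$. For fixed $\phi$, it converges in $C^2$ to $(\Psi_2,0)$ as $\tau\to0$. Its largest normal curvature therefore tends to $\sqrt{4/3}$.

Where $\phi=\pi$, we have $F_\phi(u)=F_0(-u)$. Changing $\phi$ from $0$ to $\pi$ on a symmetric region thus exchanges the two sheets there without changing their union.

### 4.3 Long manifolds

Consider the following map, a form of the optimal immersion of Chodosh and Li (2026):
$$
G(t,u)=\big(\sqrt{2/3}\,e^{it}u,\ \sqrt{1/3}\,e^{2it}\big)\in\mathbb C^q\times\mathbb C,\qquad(t,u)\in\mathbb R\times\mathbb S^{q-1}.
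$$
It takes values in the unit sphere and induces the product metric $2\,\mathrm dt^2+\frac23\|\mathrm du\|^2$. Along a geodesic, $t$ has constant speed $a$ and $u$ follows a great circle at constant speed $b$. The squared acceleration is
$$
\tfrac23(a^4+6a^2b^2+b^4)+\tfrac{16}3a^4=\tfrac32\big(2a^2+\tfrac23b^2\big)^2.
$$
All normal curvatures therefore equal $\sqrt{3/2}$.

For an integer $j\ge1$, the map
$$
(t,u)\longmapsto\big(\sqrt{1-\tau^2}\,G(t,u),\ \tau e^{it/j}\big)
$$
embeds $(\mathbb R/2\pi j\mathbb Z)\times\mathbb S^{q-1}$ in the unit sphere of $\mathbb R^{2q+4}$. Given $\kappa>\sqrt{3/2}$, its image satisfies (C5) for small $\tau$ and has volume at least $cj$.

## 5 Discussion

For closed manifolds in the unit ball, a curvature bound controls the separation of sheets below $\kappa_q$ and the volume below $\sqrt{3/2}$. These values are only about 15 and 22 percent above the curvature of the unit sphere. For more curved manifolds, a uniform guarantee for semi-supervised regression needs further assumptions, for instance on volume and reach.

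Several cases remain open. We do not determine the risk at $\kappa=\kappa_q$, except for $q=2$ and $m=\infty$. The lower bounds use the ambient dimensions in Remark 3.2, and the thresholds may be larger in small codimension. Manifolds with boundary, including the Swiss roll, are not covered, because the proof extends geodesics in every direction.

## Supplementary materials

### S1 Proof of Theorem 3.3

Replace $\mathcal N$ by its universal cover, which satisfies the same hypotheses. If the second inequality holds on the cover, then the covering map is injective. It therefore suffices to prove both inequalities for simply connected $\mathcal N$.

Rescale by the factor $\kappa$. Throughout this section, normal curvatures are at most $1$ and $\|F\|\le R$, where $R^2<4/3$ if $q=2$ and $R^2<3/2$ if $q\ge3$.

The first inequality of the next lemma is a classical form of Schur's bow lemma.

**Lemma S1.** *Let $\gamma$ be a unit-speed curve in $\mathbb R^p$ with $\|\gamma''\|\le1$. Then*
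$$
\|\gamma(t)-\gamma(0)\|\ge2\sin(t/2)\quad(0\le t\le2\pi),\qquad
\Big\|\frac{\gamma(\pi/2)+\gamma(-\pi/2)}2-\gamma(0)\Big\|\le1.
$$

*Proof.* The angle between $\gamma'(s)$ and $\gamma'(s')$ is at most $|s-s'|$. Hence
$$
\langle\gamma(t)-\gamma(0),\gamma'(t/2)\rangle\ge\int_0^t\cos(s-t/2)\,\mathrm ds=2\sin(t/2).
$$
The vector in the second inequality equals $\frac12\int_0^{\pi/2}\{\gamma'(s)-\gamma'(-s)\}\,\mathrm ds$. Its norm is at most $\int_0^{\pi/2}\sin s\,\mathrm ds=1$. ∎

In particular, the endpoints of any geodesic of length $\pi$ have images at distance at least $2$. Such a geodesic starts at every point, so
$$
\|F(x)\|\ge2-R\quad\text{for all }x,\qquad\text{and}\qquad R\ge1.
\tag{4}
$$

Fix $x\in\mathcal N$. Call $E\subset\mathbb R^p$ *small* if it is empty or a closed ball of radius in $[0,1)$. Let $D(E)$ be the union of those components of $F^{-1}(E)$ that meet $S(x,d,3\pi/2)$.

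**Lemma S2.** *If $E$ is small, then $D(E)$ is a compact subset of $S(x,d,5\pi/2)$. Its complement in $\mathcal N$ is connected, and is simply connected if $q\ge3$.*

*Proof.* We may assume that $E$ is a ball, with center $o$ and radius $s<1$. Let $C$ be a component of $F^{-1}(E)$ and let $y\in C$. Since $E$ has diameter less than $2$, Lemma S1 shows that $d(y,\cdot)$ omits the value $\pi$ on $C$. By connectedness, $d(y,\cdot)<\pi$ on $C$. Thus $C$ is compact, and $D(E)\subset S(x,d,5\pi/2)$.

Put $f=\|F-o\|^2/2$. At points of $F^{-1}(E)$ and for unit vectors $v$,
$$
\nabla^2f(v,v)=1+\langle F-o,\mathrm{II}(v,v)\rangle\ge1-s>0.
$$
Every critical point there is therefore a nondegenerate minimum. A critical point at level $s^2/2$ is an isolated point of $F^{-1}(E)$. Every other component is a compact connected manifold with regular boundary, on which $f$ has only critical points of index zero. Such a manifold is built from $0$-handles alone, so it is a smooth closed disc containing one critical point (Milnor, 1963, §3).

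The compact set $F^{-1}(E)\cap S(x,d,5\pi/2)$ contains finitely many critical points, because they are isolated. Hence $D(E)$ is a finite disjoint union of points and smooth closed discs. Its complement is homotopy equivalent to $\mathcal N$ with finitely many points removed. Removing finitely many points preserves connectedness when $q\ge2$ and simple connectedness when $q\ge3$. ∎

The next lemma is the main step. For $q=2$, it adapts the use of the bow lemma in Petrunin (2024b), and $\sqrt{4/3}$ appears as the circumradius of an equilateral triangle of side $2$. For $q\ge3$, the value $\sqrt{3/2}$ is the circumradius of a regular tetrahedron of side $2$. That case was suggested by the theorem of Petty (1971) that normed spaces of dimension at least three contain four equidistant points. We do not use that theorem.

**Lemma S3.** *If $d(x,w)>3\pi/2$, then there is a small ball $E$ with $w\in D(E)$ and $\operatorname{dist}(F(x),E)\ge1/11$.*

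*Proof.* Write $\xi=F(x)$.

**Case $q=2$.** If $d(x,y)=\pi$, then $z=F(y)$ satisfies $\|z-\xi\|\ge2$, and so
$$
\|z+\xi/2\|^2=\tfrac32\|z\|^2+\tfrac34\|\xi\|^2-\tfrac12\|z-\xi\|^2\le\tfrac94R^2-2<1.
$$
Let $E$ be the ball with center $-\xi/2$ and squared radius $9R^2/4-2$. Then $D(E)$ contains every point at distance $\pi$ from $x$. By (4),
$$\operatorname{dist}(\xi,E)\ge\tfrac32(2-R)-1>\tfrac14.$$
The connected set $\mathcal N\setminus D(E)$ contains $x$ and contains no point at distance $\pi$ from $x$. It therefore cannot contain $w$.

**Case $q\ge3$.** *Step 1: a family of small sets.* For a unit vector $v\in T_x\mathcal N$, put
$$
a_v=\exp_x(\pi v/2),\qquad b_v=\frac{F(a_v)+F(a_{-v})}2.
$$
Lemma S1 gives $\|F(a_v)-F(a_{-v})\|\ge2$. The parallelogram law and the second part of Lemma S1 then yield
$$
\|b_v\|^2\le R^2-1<\tfrac12,\qquad\|\xi-b_v\|\le1.
\tag{5}
$$
Define
$$
g_v(z)=\|b_v\|^2(\|z\|^2-R^2)+\langle z,b_v\rangle+\tfrac12,\qquad E_v=\{z\in\mathbb R^p:g_v(z)\le0\}.
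$$
The function $g_v(z)$ is jointly continuous, and $E_{-v}=E_v$. If $b_v=0$, then $E_v$ is empty. Otherwise
$$
g_v(z)=\|b_v\|^2\big(\|z-o_v\|^2-t_v\big),\qquad o_v=-\frac{b_v}{2\|b_v\|^2},\qquad t_v=R^2-\frac1{4\|b_v\|^2}.
$$
By (5), $t_v<3/2-1/2=1$. Thus every $E_v$ is small.

*Step 2: these sets stay away from $\xi$.* By (4), $\|\xi\|^2\ge(2-\sqrt{3/2})^2>3/5$. By (5),
$$
\langle\xi,b_v\rangle+\tfrac12\ge\tfrac12\big(\|\xi\|^2+\|b_v\|^2\big)\ge\|b_v\|^2\big(\|\xi\|^2+\tfrac12\big).
$$
Consequently
$$g_v(\xi)\ge\|b_v\|^2\big(2\|\xi\|^2+\tfrac12-R^2\big)\ge\|b_v\|^2/5.$$
If $E_v$ is nonempty, then $0\le t_v<1$, and hence
$$
\operatorname{dist}(\xi,E_v)\ge\sqrt{t_v+1/5}-\sqrt{t_v}\ge\sqrt{6/5}-1>1/11.
$$
In particular, $x\notin D_v:=D(E_v)$. It remains to prove that $w\in D_v$ for some $v$.

*Step 3: a function with no zeros outside $D_v$.* Define $\Phi_v:\mathcal N\to\mathbb C$ by
$$
\Phi_v(y)=\{2\pi-d(y,a_v)-d(y,a_{-v})\}+i\{d(y,a_v)-d(y,a_{-v})\}.
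$$
Since $d(x,a_{\pm v})\le\pi/2$ and $d(x,w)>3\pi/2$,
$$
\operatorname{Re}\Phi_v(x)>0,\qquad\operatorname{Re}\Phi_v(w)<0,\qquad\Phi_{-v}=\overline{\Phi_v}.
\tag{6}
$$
Suppose that $\Phi_v(y)=0$. Then $d(y,a_v)=d(y,a_{-v})=\pi$, so $y\in S(x,d,3\pi/2)$. By Lemma S1, $z=F(y)$ satisfies
$$
4\le\tfrac12\big(\|z-F(a_v)\|^2+\|z-F(a_{-v})\|^2\big)\le2R^2-2\langle z,b_v\rangle.
$$
Thus $\langle z,b_v\rangle\le R^2-2<-1/2$. As $\|z\|\le R$, we obtain $g_v(z)<0$. Every zero of $\Phi_v$ therefore lies in $D_v$.

*Step 4: the winding argument.* By Lemma S2, $\mathcal N\setminus D_v$ is simply connected. So $\Phi_v$ has a unique continuous argument $\theta_v$ on this set with $|\theta_v(x)|<\pi/2$. Since $D_{-v}=D_v$, uniqueness and (6) give $\theta_{-v}=-\theta_v$.

Suppose that $w\notin D_v$ for every $v$. We claim that $v\mapsto\theta_v(w)$ is continuous. Fix $v$ and a path $\Gamma$ from $x$ to $w$ that avoids $D_v$.

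This path also avoids $D_{v'}$ for all $v'$ near $v$. Otherwise there are $v_j\to v$ and components of $F^{-1}(E_{v_j})$ that meet both $\Gamma$ and $S(x,d,3\pi/2)$. These components lie in the compact ball $S(x,d,5\pi/2)$, so a subsequence converges in Hausdorff distance. The limit is connected, lies in $\{g_v\circ F\le0\}$, and meets both $\Gamma$ and $S(x,d,3\pi/2)$. It is therefore a subset of $D_v$ meeting $\Gamma$, which is impossible.

For $v'$ near $v$, the value $\theta_{v'}(w)$ is thus obtained by continuing the argument of $\Phi_{v'}$ along the fixed path $\Gamma$. On this path $\Phi_{v'}\to\Phi_v$ uniformly, and $\Phi_v$ has no zero. This proves the claim.

A continuous odd function on the connected unit sphere of $T_x\mathcal N$ has a zero. But $\theta_v(w)=0$ contradicts $\operatorname{Re}\Phi_v(w)<0$. ∎

*Proof of Theorem 3.3.* If $d(x,w)\le3\pi/2$, Lemma S1 gives $d(x,w)\le4\|F(x)-F(w)\|$. Otherwise Lemmas S2 and S3 give
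$$d(x,w)\le5\pi/2,\qquad\|F(x)-F(w)\|\ge1/11.$$
Since $55\pi/2<90$, both inequalities follow after undoing the scaling. The manifold is complete and bounded, hence compact. The injective immersion $F$ is then an embedding. ∎

### S2 Volume bounds

**Lemma S4.** *Let $\mathcal M$ satisfy (C5) with $1\le\kappa\le2$.*

*(a) Geodesic balls of radius $h\le2$ have volume $\asymp h^q$.*

*(b) If $\kappa<\kappa_q$, then $|\mathcal M|\le c$.*

*(c) If $q=2$ and $\kappa^2<3/2$, then $|\mathcal M|\le2\pi/(3/2-\kappa^2)$.*

*Proof.* By polarization and the Gauss equation, sectional curvatures lie in $[-2\kappa^2,\kappa^2]$. By Lemma S1, closed geodesics have length at least $2\pi/\kappa$. Klingenberg's lemma bounds the injectivity radius below by the smaller of $\pi/\kappa$ and half the length of a shortest closed geodesic. It is therefore at least $\pi/2$.

We now use the Bishop and Günther comparison theorems (Chavel, 2006, Chapter III). Every ball has at most the volume of a ball of equal radius in constant curvature $-8$. For radii at most $1$, it has at least the volume of such a ball in constant curvature $4$. This proves (a). Together with the diameter bound in Theorem 3.3, it also proves (b).

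Part (c) uses the averaging computation of Petrunin (2024a). In an orthonormal frame, put $H=(\mathrm{II}_{11}+\mathrm{II}_{22})/2$ and $B=(\mathrm{II}_{11}-\mathrm{II}_{22})/2$. The Gaussian curvature is $\mathcal K=\|H\|^2-\|B\|^2-\|\mathrm{II}_{12}\|^2$. Averaging $\|\mathrm{II}(v,v)\|^2$ over unit vectors gives
$$
\kappa^2\ge\|H\|^2+\tfrac12\big(\|B\|^2+\|\mathrm{II}_{12}\|^2\big)=\tfrac32\|H\|^2-\tfrac12\mathcal K.
$$
Integrating $\Delta_{\mathcal M}\|x\|^2=4+4\langle H,x\rangle$ gives $|\mathcal M|\le\int\|H\|$. Hence $|\mathcal M|\le\int\|H\|^2$ by Cauchy–Schwarz. Finally, $\int\mathcal K\le4\pi$ by Gauss–Bonnet. Therefore $\kappa^2|\mathcal M|\ge\frac32|\mathcal M|-2\pi$. ∎

By (2), the embeddings $\Psi_j$ with odd $j$ attain equality in (c).

### S3 Upper bound for local averaging

The following proof uses chaining and peeling as in Schötz (2022). We include it to track the dependence on the manifold.

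**Lemma S5.** *Assume (C1), (C2), (C4) and (C5) with $1\le\kappa\le2$. Let $h\le1$ and $\Lambda\ge1$. Suppose that weights $w_i(x)$ depend only on the features and satisfy*
$$
\Lambda^{-1}\mathbf 1\{d_{\mathcal M}(X_i,x)\le h/\Lambda\}\le w_i(x)\le\mathbf 1\{d_{\mathcal M}(X_i,x)\le\Lambda h\}.
\tag{7}
$$
*If $\hat m_x$ minimizes $\sum_iw_i(x)d_\Omega^2(Y_i,\cdot)$, then*
$$\mathcal E(\hat m,\nu)\le c_\Lambda\Big(h^{2\beta}+\frac{|\mathcal M|}{nh^q}\Big).$$

*Proof.* Fix $x$ and condition on the features. Suppose first that $W=\sum_iw_i(x)>0$. Put $\ell_\omega(y)=d_\Omega^2(y,\omega)-d_\Omega^2(y,m_x)$, so that
$$|\ell_\omega-\ell_{\omega'}|\le2\operatorname{diam}(\Omega)\,d_\Omega(\omega,\omega').$$
By (C4), whenever $w_i(x)>0$,
$$
\big|\mathbb E\{\ell_\omega(Y_i)\mid X_i\}-\mathbb E\{\ell_\omega(Y)\mid X=x\}\big|\le b\,d_\Omega(\omega,m_x),
$$
where $b=2\operatorname{diam}(\Omega)C_{SmD}(\Lambda h)^\beta$.

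Consider the centered process
$$
Z(\omega)=W^{-1}\sum_iw_i(x)\big[\ell_\omega(Y_i)-\mathbb E\{\ell_\omega(Y_i)\mid X_i\}\big].
$$
Since $\sum_iw_i^2\le W$, Hoeffding's inequality shows that its increments are sub-Gaussian at scale $cW^{-1/2}d_\Omega$. The generic chaining tail bound (Talagrand, 2014, §2.2) states that the oscillation of such a process on $\mathcal B$ exceeds
$$cW^{-1/2}\{\gamma_2(\mathcal B,d_\Omega)+u\operatorname{diam}(\mathcal B)\}$$
with probability at most $ce^{-u^2}$. As $Z(m_x)=0$, (C2) gives
$$
\mathbb E\sup_{d_\Omega(\omega,m_x)\le t}|Z(\omega)|^4\le ct^4/W^2.
$$

Let $T=d_\Omega(\hat m_x,m_x)$. Minimality and (C1) imply $T^2/C_{Vlo}\le bT+|Z(\hat m_x)|$. For $t\ge2C_{Vlo}b$, the event $t<T\le2t$ thus forces $|Z(\hat m_x)|\ge t^2/(2C_{Vlo})$. By Markov's inequality, this event has probability at most $c/(t^4W^2)$. Summing over $t=2^j(2C_{Vlo}b+W^{-1/2})$, $j\ge0$, yields
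$$\mathbb E\,T^2\le c(b^2+W^{-1}).$$

Let $N_x$ count the labeled features in $S(x,d_{\mathcal M},h/\Lambda)$, and let $\pi_x$ be the $\nu_X$-mass of this ball. We have $W\ge N_x/\Lambda$, and $T\le\operatorname{diam}(\Omega)$ in all cases. Removing the conditioning gives
$$
\mathbb E\,T^2\le c_\Lambda\Big(h^{2\beta}+\mathbb E\frac1{1+N_x}\Big)\le c_\Lambda\Big(h^{2\beta}+\frac1{n\pi_x}\Big).
$$
By Lemma S4(a) and a packing argument, $\mathcal M$ has a partition into at most $c_\Lambda|\mathcal M|h^{-q}$ sets of diameter at most $h/\Lambda$. Each set contributes at most $1$ to $\int\pi_x^{-1}\nu_X(\mathrm dx)$. ∎

### S4 Lower bounds

Let $(\omega_t)_{0\le t\le1}$ be a geodesic of length $l>0$ in the Hadamard space $\Omega$. Given $\eta:\mathcal M\to[0,1]$, let $Y=\omega_1$ with conditional probability $\eta(X)$, and let $Y=\omega_0$ otherwise. The defining inequality of a Hadamard space is
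$$
(1-t)d_\Omega^2(\omega,\omega_0)+t\,d_\Omega^2(\omega,\omega_1)\ge t(1-t)l^2+d_\Omega^2(\omega,\omega_t).
$$
It shows that $m_x=\omega_{\eta(x)}$ and that (C1) holds.

Fix $0<a\le\min(1,C_{SmD})/4$. With $\mu$ uniform on $\{\omega_0,\omega_1\}$, assumption (C4) holds whenever
$$
|\eta(x)-\eta(x')|\le2a\,d_{\mathcal M}^\beta(x,x').
\tag{8}
$$

We use Assouad's argument in the following form.

**Lemma S6.** *Consider models of this kind indexed by $\sigma\in\{\pm1\}^J$. Suppose that there are disjoint sets $A_j\subset\mathbb R^p$, a measure $\bar\nu$ on their union and a function $\varphi$ such that:*

- *every feature distribution is at least $\bar\nu$ as a measure;*
- *$\eta_\sigma=1/2+\sigma_j\varphi$ on $A_j$;*
- *changing one sign changes the law of the data by at most $1/2$ in total variation.*

*Then every estimator has risk at least $\frac12l^2\int\varphi^2\,\mathrm d\bar\nu$ in one of the models.*

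*Proof.* At $x\in A_j$, the two possible values of $m_x$ are $2l|\varphi(x)|$ apart. The squared distances from any point to these values sum to at least $2l^2\varphi^2(x)$. The data laws of two models differing only in $\sigma_j$ have a common part of mass at least $1/2$. Their average risk at $x$ is therefore at least $l^2\varphi^2(x)/2$. Average over the other signs and integrate against $\bar\nu$. ∎

**Lemma S7.** *Let $\mathcal M$ satisfy (C5) with $1\le\kappa\le2$, and let $\nu_X$ be uniform on $\mathcal M$ and known. Then the minimax risk is at least*
$$c\min\{1,|\mathcal M|/n\}^{2\beta/(2\beta+q)}.$$

*Proof.* Put $h=\min\{1,|\mathcal M|/n\}^{1/(2\beta+q)}$, and take a maximal $2h$-separated set $x_1,\dots,x_J$. By Lemma S4(a), $J\asymp|\mathcal M|h^{-q}$.

Let $A_j$ be the open geodesic ball of radius $h$ about $x_j$. Put $\varphi(x)=a\{h-d_{\mathcal M}(x,x_j)\}^\beta$ on $A_j$. Set $\eta_\sigma=1/2+\sigma_j\varphi$ on $A_j$, and $\eta_\sigma=1/2$ outside these balls. Then (8) holds and $\eta_\sigma\in[1/4,3/4]$.

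Changing one sign gives Kullback–Leibler divergence at most $cna^2h^{2\beta+q}/|\mathcal M|\le ca^2$. For a small constant $a$, Pinsker's inequality gives the total variation condition. Apply Lemma S6 with $\bar\nu=\nu_X$, noting that $\int\varphi^2\,\mathrm d\nu_X\ge ca^2h^{2\beta}$. ∎

The last lemma hides the connections between nearby sheets, an idea used for curves by Niyogi (2013). Section 4.2 allows this at any curvature above $\sqrt{4/3}$.

**Lemma S8.** *If $\kappa^2>4/3$ and $m<\infty$, then $\mathcal R_{n,m}(2,\kappa)\ge c$.*

*Proof.* Put $\varepsilon=1/\{8(n+m)\}$ and $J=4n$. Choose disjoint closed intervals $I_1,\dots,I_J\subset(0,1)$, each of length $(1-\varepsilon)/J$, and let
$$B_j=\{u\in\mathbb S^2:|u_3|\in I_j\}.$$
Under the uniform law $U$ on $\mathbb S^2$, each of these symmetric sets has mass $(1-\varepsilon)/J$.

For each $\sigma\in\{\pm1\}^J$, choose a smooth even function $\phi_\sigma$ that equals $0$ on $B_j$ if $\sigma_j=1$, and equals $\pi$ on $B_j$ if $\sigma_j=-1$. Let $\mathcal M_\sigma$ be the image of $F_{\phi_\sigma}$ in (3), with its uniform distribution.

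There are finitely many sign vectors. Hence one sufficiently small $\tau$ ensures the following for all of them:

- $\mathcal M_\sigma$ satisfies (C5);
- the induced metric on $\mathbb S^2$ is at least the round metric;
- the uniform distribution pulls back to a measure at least $(1-\varepsilon)U$.

The last two properties hold because the induced metric tends to three times the round metric.

Define $\eta_\sigma(F_{\phi_\sigma}(u))=1/2+au_1$. Its increments are at most $a\min(2,d_{\mathcal M_\sigma})$, so (8) holds.

On $B_j$, we have $F_{\phi_\sigma}(u)=F_0(\sigma_ju)$. The set $A_j=F_0(B_j)$ therefore belongs to every $\mathcal M_\sigma$. On it, $\eta_\sigma=1/2+\sigma_j\varphi$, where $\varphi(F_0(u))=au_1$.

Let $\bar\nu$ be the image under $F_0$ of the restriction of $(1-\varepsilon)U$ to $\bigcup_jB_j$. By the symmetry of $U$ and of each $B_j$, every feature distribution is at least $\bar\nu$. The mass of $\bar\nu$ is at least $1-2\varepsilon$.

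Changing one sign thus changes the law of an unlabeled point by at most $2\varepsilon$ in total variation. It changes the law of a labeled pair by at most $2\varepsilon+1/J$. For the whole sample, the change is at most
$$2\varepsilon(n+m)+n/J=1/2.$$
Finally, $\int\varphi^2\,\mathrm d\bar\nu\ge a^2(1-\varepsilon)(1/3-\varepsilon)\ge a^2/6$. Lemma S6 completes the proof. ∎

### S5 Proof of Theorem 3.1

*Part (i).* Theorem 3.3 gives $\|x-y\|\le d_{\mathcal M}(x,y)\le90\|x-y\|$. The weights $K(\|X_i-x\|/h)/K(0)$ therefore satisfy (7) with $\Lambda=\max\{90,K(0)/K(1/2)\}$. Lemmas S4(b) and S5 give
$$
\mathcal E(\hat m^{nw},\nu)\le c\{h^{2\beta}+(nh^q)^{-1}\}\le c'n^{-2\beta/(2\beta+q)}.
$$
Lemma S7, applied to the unit sphere, gives the matching lower bound for $m=\infty$, and hence for all $m$.

*Part (ii).* The risk never exceeds $\operatorname{diam}(\Omega)^2$. For $q=2$, the lower bound is Lemma S8. For $q\ge3$, Section 4.3 provides a manifold with curvature at most $\min(\kappa,2)$ and volume at least $n$. Lemma S7 then gives the lower bound for every $m\le\infty$.

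*Part (iii).* Put $\delta=3/2-\kappa^2$. If $n\delta\le1$, the upper bound follows from the boundedness of $\Omega$. Otherwise Lemmas S4(c) and S5 give
$$
\mathcal E(\hat m^{or},\nu)\le c\{h^{2\beta}+(n\delta h^2)^{-1}\}\le c'(1+n\delta)^{-\beta/(\beta+1)}.
$$

For the lower bound, suppose first that $\delta>0$. Since $\delta\le1/2$, there is a largest odd $j$ with $j(j+1)\le1/\delta$. By (2), the image of $\Psi_j$ satisfies (C5). Its area is at least $\pi/(3\delta)$, because
$$1/\delta<(j+2)(j+3)\le6j(j+1).$$
Lemma S7 gives the claimed order. If $\delta\le0$, every odd $j$ is admissible, and we choose one whose surface has area at least $n$.

It remains to treat $\hat m^{snw}$, for which we may again assume $n\delta>1$. Fix $\nu$. Since $\mathcal M$ is compact and embedded, for all small $r$ we have $d_{\mathcal M}(x,y)\le2\|x-y\|$ whenever $\|x-y\|\le r$. Hence $d_{\mathcal M}\le2d_G$.

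As $m\to\infty$, the unlabeled points are $r/4$-dense in $(\mathcal M,d_{\mathcal M})$ with probability tending to one. On this event, $d_G\le3d_{\mathcal M}$. Indeed, two vertices at geodesic distance $s\le r$ share an edge. If $s>r$, split a shortest path into $\lceil2s/r\rceil$ equal arcs and move each interior division point to an unlabeled point within $r/4$. The resulting edges have length at most $r$ and total length at most $3s$.

On this event, the graph weights divided by $K(0)$ satisfy (7) with $\Lambda=\max\{6,K(0)/K(1/2)\}$. Apply Lemma S5 conditionally on the unlabeled sample, together with Lemma S4(c). The complementary event contributes $o(1)$ as $m\to\infty$, because $\Omega$ is bounded. ∎
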